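\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Integer eigenvalues and the fine structure of the Laplacian spectra of one-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ensemble-averaged Laplacian spectrum of random geometric graphs with $N$ uniformly placed vertices on a circle of unit length and connection radius $r$. We prove that the fraction of integer eigenvalues tends to exactly $1/3$ whenever $z=Nr\to\infty$ and $r$ tends to a limit below $1/2$. This matches the known lower bound from symmetric motifs. In the same limit the other two thirds of the eigenvalues collapse onto the integers at the scale $z^{-1/2}$, with a limiting distribution built from the density of states of a disordered chain. When $N\to\infty$ is taken before $z\to\infty$, we prove that the fraction of integer eigenvalues is $1/3+(\gamma+o(1))z^{-1/2}$, where $\gamma>0$ is a convergent sum over two families of resonant motifs.
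\end{abstract}
\maketitle

Small symmetric subgraphs leave sharp peaks in the spectrum of a network~\cite{MS}. For random geometric graphs (RGGs) this effect was quantified by Nyberg, Gross and Bassler~\cite{NGB}. They counted \emph{Type-I orbits}, which are cliques whose vertices have the same outside neighbors. In one dimension and at large mean degree, they showed that these orbits supply integer Laplacian eigenvalues amounting to a third of the spectrum. This is a lower bound for the weight of the integers. Their simulations also showed a broad background between the integers, and a surplus of integer eigenvalues that they attributed to more complex orbits and other mechanisms~\cite{CDR}. Later work has examined symmetric motifs in higher dimensions~\cite{DK}, eigenvector localization~\cite{SD}, the spectral gap of dense RGGs~\cite{AABR}, and fluctuations of linear eigenvalue statistics~\cite{HNO}. Bordenave, Sen and Vir\'ag~\cite{BSV} bounded spectral atoms in other random graphs by unique continuation. To our knowledge, none of this work gives a matching upper bound or determines the surplus or the background. Here we do all three for one-dimensional RGGs of large mean degree, in the limits specified below.

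Place $N$ independent uniform vertices on a circle of unit length and connect those closer than $r$. We rescale the circle to length $N$, so that the connection radius becomes $z=Nr$ and the mean degree is about $2z$. Let $D(u)$ be the number of vertices in $(u-z,u+z]$. At a vertex this is the degree plus one, so the Laplacian is $\Lap=D-M$, where $M$ is the adjacency matrix plus the identity. Let $q_N$ be the expected fraction of eigenvalues of $\Lap$ that are integers.

Our first result holds whenever
\begin{equation}\label{regime}
z\to\infty,\qquad r\to r_0\in[0,\tfrac12),
\end{equation}
which includes the intensive limit of fixed $r<1/2$. Choose $\lambda$ uniformly among the $N$ eigenvalues of a random realization, let $[\lambda]$ be the nearest integer, and put $\epsilon=(2z)^{-1/2}$. Then, in distribution,
\begin{equation}\label{law}
\left(\epsilon(\lambda-2z),\ \frac{\lambda-[\lambda]}{\epsilon}\right)\longrightarrow
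\left(X,\ -\Theta\Big(\frac1{Y_+}+\frac1{Y_-}\Big)\right).
\end{equation}
The vector $(X,Y_+,Y_-)$ is centered Gaussian. With $v_j=\min\{j,(1-2r_0)/r_0\}$, its covariances are
\[
\E X^2=1-2r_0,\quad \E Y_\pm^2=v_1,\quad \E XY_\pm=-v_1/2,\quad \E Y_+Y_-=v_1-v_2/2 .
\]
In particular, $Y_\pm$ are independent standard normals when $r_0\le1/4$. The variable $\Theta\ge0$ is independent of this vector. Its law is the limit as $m\to\infty$ of the mean eigenvalue distribution of the symmetric $m\times m$ matrix $K_m$ defined by
\begin{equation}\label{chain}
\langle f,K_mf\rangle=\sum_{i=1}^{m-1}n_i(f_1+\dots+f_i)^2,\qquad
\E s^{n_i}=\frac1{1+2\sqrt{1-s}},
\end{equation}
where the $n_i$ are independent nonnegative integers. This is a disordered chain of Dyson's type~\cite{Dyson}, with masses $n_i$. We will see that $\Prob(\Theta=0)=1/3$ and that, under (\ref{regime}),
\begin{equation}\label{third}
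q_N\to\tfrac13 .
\end{equation}

Our second result concerns the extensive limit $q(z)=\lim_{N\to\infty}q_N$ at fixed $z$. There Type-I orbits contribute $(1-e^{-3z})/3$, and the other contributions counted in Ref.~\cite{NGB} are exponentially small in $z$. We prove that, as $z\to\infty$,
\begin{equation}\label{second}
q(z)=\frac13+\frac{\gamma+o(1)}{\sqrt z},\qquad \frac1{64\sqrt\pi}\le\gamma<\infty,
\end{equation}
where $\gamma$ is given by Eq.~(\ref{gamma}).

Both proofs use the following terms. Fix an origin. A vertex at $jz+t$, with $0\le t<z$, lies in \emph{row} $j$ and is called a \emph{letter} $j$ at \emph{time} $t$. The \emph{offset} of row $j$ is $\Delta_j=D(jz)-D(0)$. As $t$ grows, $D(jz+t)$ rises by one at each letter $j+1$ and falls by one at each letter $j-1$. A vertex at the origin is \emph{of Type I} if the first of the letters $-1,0,1$ to follow it is $0$. It then belongs to a Type-I orbit with the next vertex, and the difference of their indicators is an eigenvector with eigenvalue $D(0)$. Below, $C$ and $c$ denote positive constants that may change from line to line.

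We first check that $\Theta$ exists. On the hyperplane $f_1+\dots+f_m=0$, the form $K_{m+m'}$ agrees with the direct sum of $K_m$ and a copy of $K_{m'}$. By interlacing, the mean number of eigenvalues in $[0,\theta]$ is additive in $m$ up to an error of one. After division by $m$ it therefore converges uniformly in $\theta$, and the limit is a probability distribution function. The rank of $K_m$ is the number of nonzero $n_i$, so $\Prob(\Theta=0)=\Prob(n_1=0)=1/3$.

To prove (\ref{law}), take a Lipschitz function $\psi$ of compact support in the plane and set
\[
\varphi(\lambda)=\psi\big(\epsilon(\lambda-2z),(\lambda-[\lambda])/\epsilon\big).
\]
For large $z$ this vanishes near the half-integers and has Lipschitz constant at most $C/\epsilon$. Fix $m\ge2$. The \emph{group} of a vertex consists of that vertex and the next $m-1$ vertices around the circle with the same value of $D$, if there are that many. Each vertex that has a group belongs to exactly $m$ groups. Put a vertex at the origin, write $k=D(0)$, and let $G=\{x_1,\dots,x_m\}$ be its group.

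On bounded time intervals the letters $-1,0,1$ converge to independent Poisson processes of rate one. The value of $D$ in row $0$ then performs a recurrent random walk. Hence $G$ exists with probability tending to one, and the time $\ell$ of $x_m$ is bounded in probability. If $\Pi$ denotes restriction to $G$, it follows that
\begin{equation}\label{palm}
\tfrac1N\,\E\tr\varphi(\Lap)=\tfrac1m\,\E\tr\Pi\varphi(\Lap)+o(1).
\end{equation}
Between $x_i$ and $x_{i+1}$ the letters $1$ and $-1$ occur equally often, say $n_i$ times each. In the limit the $n_i$ are independent. At level $k$ the next letter is $0$ with probability $1/3$, and otherwise the walk makes an excursion. The generating function of $n_i$ thus satisfies $g=\frac13+\frac23(1-\sqrt{1-s})g$, which gives the law in (\ref{chain}).

By the central limit theorem for multinomial counts, $\epsilon(k-2z,\Delta_1,\Delta_{-1})$ converges to $(X,Y_+,Y_-)$, and each of $\epsilon\Delta_{\pm2}$ converges to a Gaussian of variance $v_2>0$. The covariances follow from rotation invariance and the fact that, for $j=1,2$, the arcs defining $D(jz)$ and $D(0)$ have a symmetric difference of length $2\min\{jz,N-2z\}$. Conditioning on the vertices in finitely many bounded intervals does not change these limits, so they are independent of the $n_i$.

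We now construct approximate eigenvectors by degenerate perturbation theory. Let $I_j=[jz,jz+\ell]$ for $|j|\le3$. We treat functions on different $I_j$ as separate components, and add them if the intervals overlap on the circle. For $g$ on $I_j$, let $\bar g(t)$ be its sum up to time $t$, and define $Jg$ to be $\bar g$ on $I_{j-1}$ and $-\bar g$ on $I_{j+1}$. When $\ell<\min\{2z,N-2z\}$, the neighborhood of a vertex outside $I_{j\pm1}$ contains all or none of $I_j$. Hence $Mg=Jg$ if $g$ sums to zero.

Let $R$ multiply by $0$ on $G$ and on $I_{\pm3}$, and by $1/(D-k)$ on the rest of the seven components. For a unit vector $f$ on $G$, put
\[
u=f+u_1+u_2+u_3,\qquad u_p=(RJ)^pf .
\]
On $I_j$ with $j=\pm1,\pm2$ we have $R=1/\Delta_j+O(\epsilon^2)=O(\epsilon)$. In this construction the implied constants depend only on the numbers of vertices in the $I_j$ and on these four values of $1/|\epsilon\Delta_j|$, so they are bounded in probability. The vector $u_1$ lives on $I_{\pm1}$ and is $O(\epsilon)$. The vector $u_2$ is $O(\epsilon)$ on $I_0$ and $O(\epsilon^2)$ on $I_{\pm2}$. Finally, $u_3=O(\epsilon^2)$. With $\Pi'$ the restriction to $I_{\pm3}$, telescoping gives
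\[
(D-k-J)u=-\Pi Ju_1-\Pi'Ju_2-Ju_3=-\Pi Ju_1+O(\epsilon^2).
\]
Writing $F_l=f(x_1)+\dots+f(x_l)$, we have
\[
-Ju_1(x_i)=\Big(\frac1{\Delta_1}+\frac1{\Delta_{-1}}\Big)\sum_{l<i}n_lF_l+O(\epsilon^2),
\qquad (K_mf)_i=\sum_{l=i}^{m-1}n_lF_l .
\]
Impose six linear conditions on $f$: that $\sum_{l<m}n_lF_l=0$, and that $u$ sums to zero on each $I_j$ with $|j|\le2$. Then
\begin{equation}\label{quasi}
u=f+O(\epsilon),\qquad(\Lap-k)u=\epsilon\beta K_mf+O(\epsilon^2),\qquad
\beta=-\frac1{\epsilon\Delta_1}-\frac1{\epsilon\Delta_{-1}} .
\end{equation}

Divide $[-m^{1/3},m^{1/3}]$ into at most $Cm^{2/3}$ intervals of length at most $m^{-1/3}$. The spectral subspace of $\beta K_m$ for each interval has an orthonormal basis in which all but at most six vectors satisfy the conditions. For such a vector $f$ and any $s$ in the interval, (\ref{quasi}) gives $\|(\Lap-k-\epsilon s)u\|\le\epsilon m^{-1/3}+O(\epsilon^2)$. By the spectral theorem and the Lipschitz bound,
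\[
\big|\langle f,\varphi(\Lap)f\rangle-\psi(\epsilon(k-2z),s)\big|\le Cm^{-1/3}+O(\epsilon).
\]
Summing over the bases yields
\[
\tfrac1m\big|\tr\Pi\varphi(\Lap)-\tr\psi(\epsilon(k-2z),\beta K_m)\big|\le C(m^{-1/3}+e_m)+O(\epsilon),
\]
where $e_m$ is the fraction of eigenvalues of $\beta K_m$ outside $[-m^{1/3},m^{1/3}]$, and $C$ depends only on $\psi$. The left side is bounded, so we may take expectations, let $z\to\infty$, and then let $m\to\infty$. The term $\E e_m$ vanishes by tightness. Together with (\ref{palm}), this proves (\ref{law}).

The pair $(Y_+,Y_-)$ is nondegenerate, so $1/Y_++1/Y_-$ has a density. The second coordinate of the limit in (\ref{law}) therefore has an atom of mass $1/3$ at zero and is otherwise absolutely continuous. Since $\{0\}$ is closed, weak convergence gives $\limsup q_N\le1/3$. Conversely, a vertex is of Type I with probability tending to $1/3$, and the corresponding differences of consecutive vertices obey at most one linear relation. This proves (\ref{third}).

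We turn to (\ref{second}), which requires exact eigenvectors. The number $q_N$ is the mean fraction of integer eigenvalues in the component of a given vertex. At fixed $z$ this component converges in distribution to that of a typical vertex of a rate-one Poisson process on the line. The latter is finite, because gaps longer than $z$ occur on both sides. Thus $q(z)$ exists and is the \emph{intensity}, or mean number per unit length, of integer eigenvalues of the Poisson graph. From now on we work with this graph, in which all letters arrive independently at rate one. We call a probability \emph{negligible} if it decays faster than every power of $z$.

For a finitely supported $f$, put $\Phi(u)=\sum_{x\le u}f(x)$ and $F_j(t)=\Phi(jz+t)$. Since $Mf(x)=\Phi(x+z)-\Phi(x-z)$, the equation $\Lap f=kf$ says that at each letter $j$
\begin{equation}\label{sweep}
(D-k)\,\big[F_j(t)-F_j(t-)\big]=F_{j+1}(t)-F_{j-1}(t).
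\end{equation}
Each $F_j$ is constant between the letters $j$. If the whole vector $F$ vanishes at two times, the part of $f$ between those times again solves $\Lap f=kf$.

Put a vertex at the origin and let $k=D(0)$. A \emph{pulse of height} $h\ge1$ is a solution of (\ref{sweep}) that starts from $F_j(0)=\delta_{j0}$, has $F_j\equiv0$ for $|j|>h$, and ends with $F=0$ at some time before $z$. Its jumps, together with the value $1$ at the origin, form an eigenvector with eigenvalue $k$.

Suppose that the origin starts such a pulse but is not of Type I, and that at most $S$ letters from $-h-1,\dots,h+1$ occur during the pulse. Then there must be a \emph{resonance}: for an absolute constant $C_0$,
\begin{equation}\label{res}
|\Delta_1+\Delta_{-1}|\le C_0S^2\qquad\text{or}\qquad|\Delta_j|\le C_0S^2\ \text{ for some }0<|j|\le h .
\end{equation}
To prove this, assume that the second alternative fails and put $\Lambda=\min\{|\Delta_1|,|\Delta_{-1}|\}$. In row $j$ we have $|D-k-\Delta_j|\le S$. Follow the pulse until just before the next letter $0$ with $D=k$, or to its end if there is none. Let $A_0$, $A_1$ and $A_2$ be the maxima of $|F_j|$ in this period over $j=0$, $|j|=1$ and $|j|\ge2$, respectively. For large $C_0$, Eq.~(\ref{sweep}) gives
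\[
A_2\le\frac4{C_0S}\max\{A_1,A_2\},\qquad A_1\le\frac{2S}\Lambda(A_0+A_2),\qquad|F_0-1|\le2SA_1 .
\]
Hence $A_2\le A_1\le8S/\Lambda$ and $|F_0-1|\le16S^2/\Lambda\le1/2$. The pulse has therefore not ended, and a letter $0$ with $D=k$ does occur. At that letter (\ref{sweep}) requires $F_1=F_{-1}$. By then the letters $1$ and $-1$ have each occurred $n$ times, with $n\ge1$ because the origin is not of Type I. Summing their jumps gives
\[
0=F_{-1}-F_1=n\big[1/\Delta_1+1/\Delta_{-1}+O(S^2/\Lambda^2)\big],
\]
with an absolute implied constant. For large $C_0$ this forces first $|\Delta_{\pm1}|\le2\Lambda$ and then $|\Delta_1+\Delta_{-1}|\le C_0S^2$, proving (\ref{res}).

Pulses of height one depend only on $(\Delta_1,\Delta_{-1})$ and on the order of the letters $-2,\dots,2$. They cannot survive the four consecutive letters $2,1,2,-2$. Indeed, the two letters $2$ force $F_1=0$ before and after the letter $1$, so that $F_0=0$, and the letter $-2$ forces $F_{-1}=0$. Let $w$ be the word in these five letters from time $0$ to the first completion of this pattern. Its length $|w|$ has an exponential tail.

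Let $A(w)\subset\mathbb Z^2$ be the set of values of $(\Delta_1,\Delta_{-1})$ for which (\ref{sweep}) has a height-one solution along $w$ starting from $F_j=\delta_{j0}$. We set $A(w)=\emptyset$ if $w$ makes the origin of Type I. The proof of (\ref{res}) is algebraic, so $A(w)$ is covered by the lines
\[
\Delta_1=i,\qquad\Delta_{-1}=i,\qquad\Delta_1+\Delta_{-1}=i,\qquad|i|\le C_0|w|^2 .
\]
Membership in $A(w)$ is the solvability of a finite linear system with coefficients affine in the offsets. Along a line, the ranks of its coefficient and augmented matrices are constant outside a finite set. So $A(w)$ contains either finitely many lattice points of the line or all but finitely many. In the second case we call the line \emph{full}. Let $\kappa_1(w)$ count the full lines of the first two kinds and $\kappa_2(w)$ those of the third. We define
\begin{equation}\label{gamma}
\gamma=\sum_w5^{-|w|}\left[\frac{\kappa_1(w)}{\sqrt{4\pi}}+\frac{\kappa_2(w)}{\sqrt{8\pi}}\right],
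\end{equation}
where $w$ runs over the words in which $2,1,2,-2$ occurs at the end and nowhere else. The sum converges because $\kappa_1+\kappa_2\le C|w|^2$.

Both kinds of resonance occur. If the letters other than $-2$ begin with $1,0,1$, and $\Delta_1=1$, then the values $1,-1,-1,1$ on the origin and these three vertices solve (\ref{sweep}). The same holds for $-1,0,-1$ with $\Delta_{-1}=-1$, now ignoring the letter $2$. Hence the mean of $\kappa_1$ is at least $2\cdot4^{-3}$, and $\gamma\ge1/(64\sqrt\pi)$. The word $1,-1,0,1,-1,0$ carries a pulse whenever $\Delta_1=-\Delta_{-1}=a\notin\{0,1\}$, in which $F_0$ takes the successive values $1$, $(1-a)/a$, $0$.

The time $\tau$ at which $w$ is completed has an exponential tail, so we may assume $\tau\le z/2$. Given the letters up to time $\tau$, the offsets $\Delta_1$ and $\Delta_{-1}$ are independent. Each is a difference of two independent Poisson variables of mean $z-\tau$, shifted by $O(|w|)$. By the local central limit theorem, a fixed line of the first two kinds has probability asymptotic to $(4\pi z)^{-1/2}$, and one of the third kind to $(8\pi z)^{-1/2}$. Each of these lines has probability at most $Cz^{-1/2}$, and each point at most $C/z$. Dominated convergence in $w$ now gives
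\begin{equation}\label{three}
\Prob(\text{the origin starts a pulse of height one and is not of Type I})=\frac{\gamma+o(1)}{\sqrt z}.
\end{equation}

This gives the lower bound in (\ref{second}). Take an eigenvector for each vertex of Type I, and for each vertex counted in (\ref{three}) take a pulse ending by time $\tau$. With times now measured from one fixed origin, discard those whose time range passes through $z$. They have intensity $O(1/z)$. The others have distinct earliest vertices, so they are linearly independent.

For the upper bound we show in turn that four sources of eigenvectors contribute only $o(z^{-1/2})$: eigenvalues far from $2z$, eigenvectors that span many rows, eigenvectors that last a long time, and pulses that need height greater than one. Set
\[
H=\lfloor z^{1/100}\rfloor,\qquad T=H^{10}.
\]

We need three elementary estimates. First, in a given interval of length $\ell\in[T,z]$, except with negligible probability,
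\begin{equation}\label{local}
\max_k\#\{x:D(x)=k\}\le\sqrt\ell\,\log^2z .
\end{equation}
Indeed, up to a negligible event, $D$ follows a lazy simple random walk for at most $4\ell$ letters. From any starting point the expected number of visits to a given level is at most $C\sqrt\ell$. By the Markov property this number has an exponential tail on the scale $\sqrt\ell$, and a union bound over the levels gives (\ref{local}).

Second, let $\nu(Q)$ be the number of nonpositive eigenvalues of a symmetric matrix $Q$. For a set $B$ of coordinates with diagonal projection $1_B$,
\begin{equation}\label{push}
\nu(Q+1_B)\le\nu(Q)-\dim(1_B\ker Q).
\end{equation}
To see this, take a complement in $\ker Q$ of the null vectors that vanish on $B$. On its sum with the positive spectral subspace of $Q$, the form $Q+1_B$ is positive definite.

Third, for an integer $k$, let $Q$ be the principal submatrix of $\Lap-k$ on the vertices of a bounded interval $\Sigma$. Put
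\[
\xi=\nu(Q)-\#\{x\in\Sigma:D(x)\le k\},\qquad\mu(x)=\frac1{\max\{1,|D(x)-k|\}},\qquad W=\sum_{x\in\Sigma}\mu(x).
\]
Then
\begin{equation}\label{inertia}
|\xi|\le C(1+W).
\end{equation}
For the proof, place a mass $\mu(x)$ at each of $x-z$, $x$ and $x+z$, for every vertex $x\in\Sigma$. Greedily choose at most $12W+2$ cut points, enclosing all the masses, so that each open interval between consecutive cuts has mass at most $1/4$. Every vertex of $\Sigma$ with $D=k$ is then a cut point. Consider vectors $f$ on $\Sigma$ with $\Phi(u-)=\Phi(u)=0$ at every cut $u$, and write $\|f\|_*^2=\sum|D-k|f^2=\sum f^2/\mu$. In an interval $I$ between cuts, the Cauchy--Schwarz inequality gives $\Phi^2\le\frac14\sum_If^2/\mu$. Therefore
\[
\sum_x\mu(x)\Phi(x\pm z)^2\le\tfrac1{16}\|f\|_*^2,\qquad|\langle f,Mf\rangle|\le\tfrac12\|f\|_*^2 .
\]
Subject to at most $24W+4$ linear conditions, $Q$ is thus positive definite on vectors supported on $\{D>k\}$ and negative definite on those supported on $\{D<k\}$. Since $\#\{D=k\}\le W$, the min-max principle gives (\ref{inertia}).

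Let $k_\pm=\lfloor2z\pm\sqrt z\log z\rfloor$, and call an integer $k$ \emph{central} if $k_-<k\le k_+$. For $k=k_\pm$, Poisson tail bounds give $\E W\le C|\Sigma|/(\sqrt z\log z)$, and a typical vertex has a noncentral value of $D$ with negligible probability. Applying (\ref{inertia}) with $|\Sigma|\to\infty$ shows that noncentral eigenvalues have intensity $o(z^{-1/2})$. We discard them.

For each $k$ we use a minimal-span basis, a device from coding theory~\cite{KS}. For every vertex that is the left end of the support of an eigenvector, choose such an eigenvector with the nearest possible right end. The right ends are distinct, since otherwise a subtraction would shorten one of the vectors. Consequently the space $E_k(\Sigma)$ of eigenvectors supported in an interval $\Sigma$ is spanned by the basis vectors inside $\Sigma$. The basis includes the Type-I differences.

The basis vectors that extend beyond both ends of $B_y=[y-z,y+z]$ have linearly independent restrictions to $B_y$. Indeed, a combination that vanishes on $B_y$ splits into two solutions of $\Lap f=kf$, one on each side. Each of these is a combination of basis vectors on its own side, so the original combination is trivial.

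We bound the number of long basis vectors by adding a vertex and counting the eigenvalues that it pushes above $k$, in the spirit of Wegner's estimate~\cite{Wegner}. Fix $k$ and an integer $h\ge h_0=\lfloor\sqrt H\rfloor$. Let $\Sigma=[0,4hz)$, and let $U$ be the number of basis vectors in $\Sigma$ whose ends are more than $hz$ and at most $2hz$ apart. Summing (\ref{local}) over the levels of $D$ shows that each row contributes at most $C\sqrt z\log^3z$ to $W$ in root mean square. By (\ref{inertia}),
\begin{equation}\label{xi}
(\E\xi^2)^{1/2}\le Ch\sqrt z\log^3z .
\end{equation}
For $y\in\Sigma$ define
\[
\chi_y=\min\Big\{1,\ z^{-1/2}\operatorname{dist}\big(k,[\min_{B_y}D,\max_{B_y}D]\big)\Big\},\qquad\rho_y=\dim(1_{B_y}\ker Q),
\]
where the extrema are over all real points of $B_y$. Write $\partial_y$ for the change in a quantity when a vertex is added at $y$. Deleting the new row and column of the enlarged matrix leaves $Q+1_{B_y}$. Interlacing and (\ref{push}) give $\partial_y\nu(Q)\le1-\rho_y$. If $\chi_y>0$, no neighbor of $y$ has $D=k$, so $\#\{D\le k\}$ does not decrease. Hence
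\begin{equation}\label{flow}
\chi_y\rho_y\le\chi_y(1-\partial_y\xi).
\end{equation}

We use two standard consequences of the Mecke formula, the duality and the isometry for the Kabanov--Skorohod integral~\cite{Last}. If $\eta$ is the Poisson configuration and $Z=\sum_{x\in\eta\cap\Sigma}\chi_x(\eta\setminus x)-\int_\Sigma\chi_y(\eta)\,dy$, they state that
\[
\E\int_\Sigma\chi_y\,\partial_y\xi\,dy=\E\,\xi Z,\qquad
\E Z^2=\E\int_\Sigma\chi_y^2\,dy+\E\iint_{\Sigma^2}\partial_x\chi_y\,\partial_y\chi_x\,dx\,dy .
\]
They apply because $\chi$ is bounded and $|\xi|$ is at most the number of vertices in $\Sigma$. We have $|\partial_x\chi_y|\le z^{-1/2}$, and $\partial_x\chi_y=0$ for $|x-y|>2z$. Thus $\E Z^2\le5|\Sigma|$, and (\ref{xi}) and (\ref{flow}) give
\[
\E\int_\Sigma\chi_y\rho_y\,dy\le Ch^{3/2}z\log^3z .
\]

Call a row good if $\chi_y=1$ throughout it. The process $(D(zs)-2z)/\sqrt z$ converges on compact sets to the increment of a Brownian motion over $[s-1,s+1]$. On an interval of length three this limit has positive probability of staying above $2$, and likewise below $-2$. A row is therefore good with probability at least $c$, uniformly in $k$. Rows five apart depend on disjoint sets of vertices. Except with probability $Ce^{-ch}$, every run of $h-4$ rows in $\Sigma$ thus contains at least $ch$ good rows. In that case the independence of the restrictions to $B_y$ gives $\int_\Sigma\chi_y\rho_y\,dy\ge chzU$. Otherwise we bound $U$ by the number of vertices in $\Sigma$.

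It follows that $\E U\le C\sqrt h\log^3z$, so these basis vectors have intensity at most $Ch^{-1/2}z^{-1}\log^3z$. Sum over $h=h_0,2h_0,4h_0,\dots$ and over central $k$. The basis vectors longer than $h_0z$ then have total intensity at most
\begin{equation}\label{long}
CH^{-1/4}z^{-1/2}\log^4z=o(z^{-1/2}).
\end{equation}

We next show that eigenvectors confined to $H$ rows split into pieces of short duration. Let $\Sigma=[0,Hz)$. An eigenvector with $k\ne0$ sums to zero, so $f\in E_k(\Sigma)$ has $F_j\equiv0$ unless $0\le j<H$. We claim that, except with negligible probability, for every central $k$
\begin{equation}\label{flush}
\text{each time interval of length $2T$ in $[0,z)$ contains a $t$ with $F(t)=0$ for all $f\in E_k(\Sigma)$.}
\end{equation}

Consider a period in which no vertex of $\Sigma$ has $D=k$. By (\ref{sweep}), a letter $j$ with $0\le j<H$ acts on $F\in\mathbb R^H$ by the shear
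\[
F_j\mapsto F_j+\alpha(F_{j+1}-F_{j-1}),\qquad\alpha=1/(D-k)\ne0,
\]
and a letter $H$ imposes $F_{H-1}=0$. Start from $V=\mathbb R^H$ and apply these shears and constraints. The evolving subspace $V$ contains $F(t)$ for all $f\in E_k(\Sigma)$. For the moment, fix the initial values of $D-k$ in the $H$ rows deterministically, and use $\alpha=1$ whenever a denominator vanishes. Each $\alpha$ is then determined by the preceding letters.

Let $P_i=\{F:F_j=0\text{ for }j\ge i\}$ and $d_i=\dim(V\cap P_i)$, so that $d_0=0$ and $d_H=\dim V$. The shear of letter $0$ preserves every $P_i$. For $1\le j<H$, the shear of letter $j$ preserves every $P_i$ with $i\ne j$. Its inverse maps $P_j$ to another hyperplane of $P_{j+1}$, which meets $P_j$ in $P_{j-1}$. By the dimension formula, the new value $d_j'$ satisfies
\[
d_j'+d_j\le d_{j+1}+d_{j-1}.
\]
A letter $H$ replaces $d_H$ by $d_{H-1}$ and changes no other $d_i$. This is the same inequality if we set $d_{H+1}=d_H$.

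We test these inequalities against a concave weight, as is done for height functions of exclusion processes~\cite{Wilson}. Let $b_i=i(2H+1-i)$ and $\Psi=\sum_{i=1}^Hb_id_i$. Then $b_0=0$, $b_{H+1}=b_H\le2H^2$, and the second difference of $b$ is $-2$. Summation by parts bounds the drift of $\Psi$ by
\[
\sum_{i=1}^Hb_i(d_{i+1}+d_{i-1}-2d_i)=-2\sum_{i=1}^Hd_i\le-\Psi/H^2 .
\]
Initially $\Psi\le2H^4$, and $\Psi\ge1$ unless $V=0$. After a time $H^3\log^2z$ we therefore have $\Prob(V\ne0)\le2H^4e^{-H\log^2z}$. This stays negligible after a union bound over all integer starting times and over the at most $(9z)^H$ initial values in $[-4z,4z]^H$. Except with negligible probability, these include the true values for every central $k$.

Finally, divide time into intervals of length $T$. By (\ref{local}), each contains at most $H^6\log^2z$ vertices of $\Sigma$ with $D=k$. For large $z$ it therefore contains a period of length $H^3\log^2z$ that starts at an integer and has no such vertex. This proves (\ref{flush}).

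The last source to exclude is the following event:
\begin{equation}\label{rare}
\Prob\left(\begin{array}{c}\text{the origin is not of Type I and starts a pulse of height $H$}\\
\text{that ends by time $2T$ and is not of height one}\end{array}\right)=o(z^{-1/2}).
\end{equation}
Condition on the letters $-H-1,\dots,H+1$ up to time $2T$. Except with negligible probability there are at most $S=5H^{11}$ of them. Call row $i$ active if $F_i\not\equiv0$. One of the resonances (\ref{res}) holds, and we claim that some active row $i\ne0$ has an offset that does not appear in it.

There is an active row with $|i|\ge2$. The claim can therefore fail only if the resonance is $|\Delta_j|\le C_0S^2$ with $|j|\ge2$, and $0$ and $j$ are the only active rows. Say $j\ge2$, the other case being symmetric. By (\ref{sweep}), $F_0$ can then jump only where $D=k$, and it vanishes at each letter $-1$. So no letter $-1$ precedes the next letter $0$ with $D=k$, and hence no letter $1$ does either. The origin would be of Type I, which proves the claim.

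Let $N_l$, for $-H-1\le l\le H$, count the letters $l$ at times in $(2T,z)$. These are independent Poisson variables of mean $z-2T$, and $D(jz)$ equals $N_{j-1}+N_j$ plus a known number. For $0<|i|\le H$ there is a vector $\sigma^i$, with entries $0,\pm1$, whose addition to $(N_l)$ raises $\Delta_i$ by one and fixes $k$ and the other offsets with $|j|\le H$. Its signs alternate on $l=i,\dots,H$ if $i>0$, and on $l=i-1,\dots,-H-1$ if $i<0$.

Put $s_0=\lfloor\sqrt z/(H\log^2z)\rfloor$. Except with negligible probability, all $|N_l-z|\le\sqrt z\log z$. For such a vector of counts, adding $s\sigma^i$ with $0\le s<s_0$ changes its probability by a factor $\exp O(Hs_0\log z/\sqrt z)\ge1/2$. Suppose that an event $\mathcal A$ has at most $b$ points on each line parallel to $\sigma^i$, and that $\mathcal B$ is invariant along these lines. Summing over $s$ gives, up to a negligible term,
\begin{equation}\label{shift}
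\Prob(\mathcal A\cap\mathcal B)\le\frac{2b}{s_0}\,\Prob(\mathcal B).
\end{equation}

In particular, each resonance in (\ref{res}) has probability at most $CS^2/s_0$. Let $\mathcal B$ be a resonance that does not involve $\Delta_i$. Let $\mathcal A$ be the event that the principal submatrix of $\Lap-k$ on the rows $|j|\le H$ and times $[0,2T]$ has a null vector that is nonzero on row $i$. A step $\sigma^i$ adds the projection onto row $i$ to this matrix, whose size is at most $S+1$. By (\ref{push}), we may use $b=S+1$ in (\ref{shift}). Summing over $i$ and over the resonances bounds the probability in (\ref{rare}) by
\[
CH^2S^3/s_0^2\le CH^{37}z^{-1}\log^4z=o(z^{-1/2}),
\]
as required.

We can now complete the upper bound. For each central $k$, use (\ref{flush}) to split the vectors of $E_k(\Sigma)$ at a time in $[0,2T]$ and at a time in $[z-4T,z-2T]$. The outer pieces for all $k$ together span a space supported on $O(HT)$ vertices on average. The dimension of the space of middle pieces is the number of vertices that occur as the earliest vertex of such a piece. Just before that vertex $F=0$, so (\ref{sweep}) forces $D=k$ there. Each vertex is thus counted for at most one $k$. By (\ref{flush}), it starts a pulse of height $H$ that ends within time $2T$. Equations (\ref{three}) and (\ref{rare}) give
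\[
\E\sum_{k\ \mathrm{central}}\dim E_k(\Sigma)\le Hz\Big(\frac13+\frac{\gamma+o(1)}{\sqrt z}\Big)+O(HT).
\]
Let $p$ be the intensity of central basis vectors of length at most $h_0z$, other than the Type-I differences. By translation invariance the left side is at least $Hz/3-O(1)+p(H-h_0)z$. Since $h_0=o(H)$ and $T=o(\sqrt z)$, we obtain $p\le(\gamma+o(1))z^{-1/2}$. Adding the Type-I differences, the long vectors of (\ref{long}) and the noncentral eigenvalues proves (\ref{second}).

These arguments rely on the one-dimensional geometry, through the formula $Mf(x)=\Phi(x+z)-\Phi(x-z)$, and we make no claim about higher dimensions. The correction (\ref{second}) is proved only with $N\to\infty$ taken first. Each term of the series (\ref{gamma}) is a finite computation, but we have not summed the series in closed form.

In summary, in the limit (\ref{regime}) Type-I orbits account for all but a vanishing fraction of the integer eigenvalues. The background between the integers carries the other two thirds of the ensemble-averaged spectrum, and it contracts into peaks of width of order $z^{-1/2}$ with the shape given by (\ref{law}). In the extensive limit the surplus over one third decays as $\gamma z^{-1/2}$. To leading order it comes from motifs that occupy at most three consecutive rows and depend on a resonance between their degrees.

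\end{document}
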